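\documentclass[journal,twocolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[noadjust]{cite}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\V}{\mathcal{V}}
\newcommand{\N}{\mathcal{N}}

\begin{document}
\title{A Short Proof of Unique Convergence\\ in $A$-Coordinating Network Games}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Rewards can move a population of decision-makers from one equilibrium to another. Riehl, Ramazi and Cao showed that when strategy $A$ is rewarded at an equilibrium of a finite two-strategy network game, the network reaches one and the same equilibrium under every activation sequence in which no agent stops updating. Here, as in their proof, the rewarded game is $A$-coordinating and the rewards do not turn an initial $A$-player against $A$. We prove this theorem by one extremal argument that gives convergence and uniqueness together. A smallest set of agents that contains the initial $A$-players and is closed under adoption of $A$ bounds every trajectory, and the agents who eventually keep to $A$ form another such set, so the two coincide. The proof compares no two trajectories and does not need to show that a trajectory is monotone. We also verify the hypotheses for opponent-coordinating agents who imitate their highest-earning neighbors.
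\end{abstract}

\section{Introduction}

A planner who pays the agents of a network to adopt a strategy seldom controls the order in which they revise their decisions. The value of a payment is therefore well defined only if the outcome does not depend on that order. The main theorem of Riehl, Ramazi and Cao \cite[Theorem~1]{RRC} guarantees this for \emph{$A$-coordinating} games with two strategies $A$ and $B$, in which additional $A$-players never discourage an agent from choosing $A$. Their proof passes through two lemmas and two propositions. It shows that no agent ever switches from $A$ to $B$, deduces convergence, and obtains uniqueness by matching the activations of one sequence with activations of another. The later extension to coordinating populations \cite{SMR} also proves monotonicity first and uniqueness afterwards.

The theorem is closely related to classical results on chaotic iteration of order-preserving maps \cite{Cousot,Apt99,Apt00}; see \cite{Garg,Neary} for recent treatments in which updates move in one direction by assumption. The shortest earlier route we know adapts \cite[Lemma~2.3 and Theorem~2.4]{Apt00} and has three stages: (i) an induction shows that the trajectory increases; (ii) the trajectory therefore stops, at an equilibrium; (iii) a second induction keeps it below every equilibrium above the initial state. The asynchronous convergence theorem of \cite[Section~6.2]{BT} avoids stage (i), but applying it means first proving that the synchronous iteration converges, and its proof is an induction along a nested family of sets.

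In this paper, we choose the final state before looking at any activation sequence and squeeze the trajectory onto it. The proof has a single induction, which says that the trajectory stays between two fixed sets. Monotonicity of the trajectory, a separate termination argument, and the comparison with a second trajectory or equilibrium all drop out. The ingredients are classical. Describing a fixed point as a smallest closed set is the idea of the Knaster--Tarski theorem \cite{Tarski}, invariant order intervals are standard in asynchronous iteration \cite{BT}, and passing to a lower limit to obtain a one-sided fixed-point inequality is familiar from monotone approximation schemes \cite{BS}. Our contribution is only to combine them into a shorter proof of a known theorem. None of the cited results is used in the proof.

\section{Network games with incentives}

We work in the model of \cite{RRC} and identify a state with its set of $A$-players. The agents $\V=\{1,\ldots,n\}$ are the nodes of an undirected network. Agent $i$ has neighbors $\N_i$ and a $2\times2$ payoff matrix $\pi^i$, and earns $\sum_{j\in\N_i}\pi^i_{x_i,x_j}$ when the strategies are $x_1,\ldots,x_n\in\{A,B\}$.

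An update rule assigns to each agent $i$ and state $Y\subseteq\V$ a nonempty set $f_i(Y)\subseteq\{A,B\}$ of preferred strategies. At each time $k=0,1,\ldots$, one agent is active and takes a strategy that she prefers at the current state $X(k)$. The others keep theirs, which gives $X(k+1)$. Each agent breaks ties in one fixed way: for $A$, for $B$, or for her current strategy. A state is an \emph{equilibrium} if no agent would switch when activated there. The activation sequence is subject only to the following condition.

\begin{assumption}\label{ass-active}
No agent has only finitely many activations.
\end{assumption}

The network starts at an equilibrium $X(0)$, and \emph{incentives} are offered at time $0$: nonnegative constants are added to the $A$-rows of the payoff matrices. From now on, $f_i$ denotes the rule in force after this change, and
\[
F(Y):=\{i\in\V : i \text{ would choose $A$ if activated at } Y\}.
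\]
Before the change, every agent in $X(0)$ would have kept $A$. For an abstract update rule, we must record that rewarding $A$ does not reverse this choice.

\begin{assumption}\label{ass-reward}
$X(0)\subseteq F(X(0))$.
\end{assumption}

This does not narrow the theorem of \cite{RRC}. That paper leaves the dependence of $f_i$ on the payoffs implicit, and uses exactly this inclusion in both cases of the proof of its Proposition~1. Nor could the dependence be arbitrary. If two agents keep their strategies when unrewarded but copy each other when rewarded, then from $(A,B)$ they reach either consensus, depending on who moves first. For imitation, Assumption~\ref{ass-reward} is derived from the payoffs in Section~\ref{sec-imitation}.

\section{Unique convergence of $A$-coordinating games}

In set notation, \cite[Definition~1]{RRC} reads as follows. As in the proofs there, it is applied to the rule that governs the network after time $0$.

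\begin{definition}\label{def-coord}
The game is \emph{$A$-coordinating} if, for all $i\in\V$ and $Y\subseteq Z\subseteq\V$,
\begin{align*}
f_i(Y)=\{A\} &\ \Rightarrow\ f_i(Z)=\{A\},\\
f_i(Y)=\{A,B\} &\ \Rightarrow\ A\in f_i(Z).
\end{align*}
\end{definition}

We use the definition only through
\begin{equation}\label{eq-order}
Y\subseteq Z\ \Rightarrow\ F(Y)\subseteq F(Z).
\end{equation}
Indeed, an agent who prefers only $A$ at $Y$ prefers only $A$ at $Z$. An agent who breaks a tie for $A$ at $Y$ still has $A$ among her preferred strategies at $Z$, and would break a tie there for $A$ too, either because she always does or because she belongs to $Y\subseteq Z$.

\begin{theorem}[Riehl, Ramazi and Cao]\label{thm}
Under Assumptions~\ref{ass-active} and~\ref{ass-reward}, an $A$-coordinating network game reaches an equilibrium in finite time after the incentives are offered, and this equilibrium is the same for all activation sequences.
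\end{theorem}

\begin{IEEEproof}
Call $C\subseteq\V$ \emph{closed} if it contains both $X(0)$ and $F(C)$. The set $\V$ is closed, so we may fix a closed set $C$ of smallest size. Now take any activation sequence.

We have $X(0)\subseteq X(k)\subseteq C$ for all $k$. This is true at $k=0$, and if it is true at $k$, then Assumption~\ref{ass-reward} and \eqref{eq-order} give
\[
X(0)\subseteq F(X(0))\subseteq F(X(k))\subseteq F(C)\subseteq C,
\]
so the active agent chooses $A$ if she is in $X(0)$, and $B$ if she is outside $C$.

Let $L$ be the set of agents who play $A$ from some time on. As $\V$ is finite, there is a time $K$ such that
\begin{equation}\label{eq-squeeze}
X(0)\subseteq L\subseteq X(k)\subseteq C\qquad\text{for all } k\geq K.
\end{equation}
By \eqref{eq-order}, an agent in $F(L)$ chooses $A$ at each of her infinitely many activations after $K$, so she belongs to $L$. Thus $L$ is closed, and the choice of $C$ forces $L=C$. By \eqref{eq-squeeze}, $X(k)=C$ for all $k\geq K$. Every agent is then activated at $C$ without switching, so $C$ is an equilibrium.
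\end{IEEEproof}

\begin{remark}
The two propositions that precede the theorem in \cite{RRC} were not needed, but they are easily recovered. The proof shows that the agents who switch from $B$ to $A$ are exactly those of $C\setminus X(0)$, whatever the activation sequence; this is \cite[Proposition~2]{RRC}. That no agent switches from $A$ to $B$ \cite[Proposition~1]{RRC} is the standard induction of stage (i): if $X(k)\subseteq F(X(k))$, as holds at $k=0$, then
\[
X(k)\subseteq X(k+1)\subseteq F(X(k))\subseteq F(X(k+1)).
\]
\end{remark}

\begin{remark}
Monotonicity of the trajectory is not concealed in the proof of Theorem~\ref{thm}, since the proof also works in a setting where it fails. Let the agent active at time $k$ respond to an outdated state $X(\tau_k)$, where $0\leq\tau_k\leq k$ and $\tau_k\to\infty$, a special case of the delays in \cite{BT}. The argument goes through with $F(X(\tau_k))$ in place of $F(X(k))$, on assuming the bounds at all times up to $k$ in the induction and considering only activations late enough that $\tau_k\geq K$. Yet agents can now switch back. Let $X(0)=\emptyset$, let agent $1$ always choose $A$, and let agent $2$ copy agent $1$. Activating $1,2,2$ with $(\tau_0,\tau_1,\tau_2)=(0,1,0)$ produces the states $\{1\}$, $\{1,2\}$, $\{1\}$.
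\end{remark}

\section{Imitation dynamics}\label{sec-imitation}

We finish by checking the hypotheses for the dynamics that \cite{RRC} sets out to control. At a state $Y$, let $\alpha_i(Y)$ and $\beta_i(Y)$ be the highest payoffs earned in $\N_i\cup\{i\}$ by an $A$-player and by a $B$-player, respectively, with $\max\emptyset=-\infty$. Under the \emph{imitation rule}, $f_i(Y)$ is $\{A\}$, $\{B\}$ or $\{A,B\}$ according as $\alpha_i(Y)$ is greater than, less than or equal to $\beta_i(Y)$, and ties go to the current strategy. Agent $i$ is \emph{opponent coordinating} if
\begin{equation}\label{eq-opp}
\pi^i_{A,A}>\pi^i_{A,B},\qquad \pi^i_{B,B}>\pi^i_{B,A}.
\end{equation}
The first assertion below and its argument are those of \cite[Proposition~3]{RRC}.

\begin{proposition}
If incentives are offered at an equilibrium of a network of opponent-coordinating imitators, then the rewarded game is $A$-coordinating and satisfies Assumption~\ref{ass-reward}.
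\end{proposition}

\begin{IEEEproof}
Adding a constant to a row preserves \eqref{eq-opp}. Hence, for $Y\subseteq Z$, each $A$-player at $Y$ plays $A$ and earns at least as much at $Z$, while each $B$-player at $Z$ plays $B$ and earns at least as much at $Y$. So $\alpha_i(Y)\leq\alpha_i(Z)$ and $\beta_i(Y)\geq\beta_i(Z)$, which gives both implications of Definition~\ref{def-coord}.

For $i\in X(0)$, equilibrium means that $\alpha_i\geq\beta_i$ at $X(0)$ before the incentives. The incentives do not lower $\alpha_i$ and do not change $\beta_i$, so $i\in F(X(0))$.
\end{IEEEproof}

Theorem~\ref{thm} now applies.

\begin{corollary}
After incentives are offered at an equilibrium, a finite network of opponent-coordinating imitators reaches the same equilibrium, in finite time, under every activation sequence satisfying Assumption~\ref{ass-active}.
\end{corollary}

\section{Concluding Remarks}

We have reduced the unique convergence theorem of \cite{RRC}, under the hypotheses used there, to two observations: (i) a trajectory stays between its initial state and any closed set; (ii) the agents who eventually keep to $A$ form a closed set. The argument also identifies the outcome as the smallest closed set. Under the same hypotheses, a choice of rewards therefore brings every agent to $A$ exactly when no proper subset of $\V$ is closed, which expresses the control objective of \cite{RRC} without reference to activation sequences.

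\end{document}
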